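# Workload-Aware Variable Elimination Is Polynomially Competitive with Every Sum-Product Materialization Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Materialization speeds up inference on a Bayesian network by storing intermediate results that many queries share. Existing workload-aware methods select these results from one fixed elimination tree or junction tree. In this paper, we compete with all *sum-product schemes*. Such a scheme may store any polynomials with nonnegative coefficients in the network parameters, and may use a different circuit of additions and multiplications for each query. It treats the parameters as symbols, except that it may prune barren variables.

We give one deterministic online algorithm, a form of variable elimination with a cache, that is polynomially competitive with all such schemes. Suppose that a network has $n$ parameters and that some scheme with $S$ stored values answers each query of a sequence with at most $T$ gates. Given only the network and $T$, our algorithm stores $\mathrm{poly}(n,S,T)$ numbers. It answers all but $\mathrm{poly}(n,S,T)$ of the queries with $nT^{O(1)}$ arithmetic operations, after $\mathrm{poly}(n,S,T)$ planning time. The remaining queries are handled by ordinary exact inference. Nothing is assumed about treewidth, evidence, or the length of the sequence. As a consequence, we characterize combinatorially the workloads that sum-product materialization makes tractable.

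## I. Introduction

A probabilistic model is usually built once and queried many times. For Bayesian networks, the standard exact algorithms take time exponential in the treewidth, and they spend this time again on each query. It is therefore natural to do part of the work in advance, guided by the queries that are expected.

Aslay, Ciaperoni, Gionis and Mathioudakis [1] initiated this study for variable elimination. They fix an elimination order, consider the intermediate factors that involve no evidence, and select the best ones to store under a budget. Their selection is optimal within that class, but the class can be exponentially far from the best use of the space (Section VI). Different queries may need different orders, and the useful factors may contain evidence. A stored number need not be an entry of a factor at all.

What can materialization achieve for a given network and workload, and can we find a materialization that comes close? We answer both questions, up to a polynomial, for *sum-product schemes*. These are the schemes that use only addition and multiplication and that exploit no property of the parameter values beyond the removal of barren variables.

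Our approach rests on three observations. First, each highly connected region of a query is covered by an ordinary variable-elimination factor, which is nearly determined by *two* of the values stored by the competing scheme. Second, overlapping factors can be trimmed so that they fit into one plan, and each factor has only linearly many trimmed versions. Third, a useful factor can be found by comparing *two* queries that both needed it.

For a network with $n$ parameters, and a sum-product scheme with $S$ stored values and query cost $T$, our contributions are as follows.

- A structure theorem: the queries answered by the scheme are covered by $4S^2T^2$ variable-elimination factors, each with $O(T^3)$ entries. (Section IV-A)
- An online algorithm that does not know the scheme, uses $\mathrm{poly}(n,S,T)$ space and planning time, and answers all but $\mathrm{poly}(n,S,T)$ queries of any sequence of such queries with $nT^{O(1)}$ operations. (Sections IV-B and IV-C)
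- A characterization of the workloads that admit sum-product schemes of polynomial space and cost. (Section IV-C)
- A version that learns from a query log and serves, up to $\varepsilon$, as large a share of the workload as the best scheme. (Section V-A)
- For marginal queries without evidence, an existence result with no loss: stored tables and join plans match the space and cost of the scheme in expectation. (Section V-C)

The exponents in the algorithmic results are large. These results separate polynomial from superpolynomial cost, and they do not improve on [1] for networks of small treewidth.

## II. Related work

Variable elimination [2], junction trees [3] and compiled arithmetic circuits [4] are the main methods for exact inference. Kanagal and Deshpande [5] add shortcut potentials to a junction tree, and Ciaperoni et al. [6] choose such potentials for a workload. As in [1], the decomposition is fixed beforehand. Component caching [7] reuses subproblems without a fixed order, and Li et al. [8] carry the cache across related instances. Zhao et al. [9] derive space–time tradeoffs for conjunctive queries with access patterns. Adapting a representation to a stream of queries is the theme of learning to reason [10]. We know of no earlier method with a guarantee against all sum-product schemes on arbitrary networks and workloads.

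Our analysis of gates follows the method of Jerrum and Snir [11]. Komarath et al. [12] use it to show that treewidth determines the monotone circuit complexity of a single homomorphism polynomial. We have to handle many polynomials that share free precomputed inputs.

On the graph side, we use the treewidth approximation of Robertson and Seymour [13]. Our anchors are explicit witnesses for their tangles, and our tight sets are related to their titanic separations [14]. The proof of Lemma 5 adapts the laminarity argument for extreme sets [15]. The closest decomposition algorithm is that of Jansen et al. [16] for $\mathcal H$-treewidth, which splits off large pieces belonging to a hereditary, union-closed class. Our pieces must be stored, so they cannot be closed under taking subsets, and they are not known in advance. We find them using important separators [17], [18].

## III. Setting and problem statement

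Let $\mathcal N$ be a Bayesian network. Each variable $v$ has $d_v\ge2$ values, and we write $d(J)=\prod_{v\in J}d_v$. The family $\mathrm{fam}(v)$ consists of $v$ and its parents, and $\mathrm{fam}(F)=\bigcup_{v\in F}\mathrm{fam}(v)$. The table $\theta_v$ has one *parameter* for each assignment to $\mathrm{fam}(v)$. The total number of parameters is $n$. Logarithms are base 2.

**Queries.** A query $q=(E,y)$ asks for $\Pr(E=y)$, where $E$ is a nonempty set of variables. A query with free variables is treated as a list of such queries, one per row of its answer. A set of variables is *ancestral* if it contains the parents of its members. Let $\mathrm{An}(q)$ be the smallest ancestral set containing $E$. The variables outside it are *barren*. For every ancestral $A\supseteq E$, the answer to $q$ is the value of the polynomial

$$P_{q,A}=\sum_{x:\;x_E=y}\ \prod_{v\in A}\theta_v(x_{\mathrm{fam}(v)}),$$

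where $x$ ranges over assignments to $A$.

**Definition 1 (Sum-product scheme).** A scheme of size $S$ is a list of $S$ nonzero polynomials in the parameters, with nonnegative coefficients. These are its *stored values*. It answers $q$ at *cost* $T$ if, for some ancestral $A\supseteq E$, a circuit with at most $T$ gates computes $P_{q,A}$ as a formal polynomial. Each gate is a parameter, a stored value, a positive constant, or the sum or product of two earlier gates.

The scheme pays nothing for computing its stored values or for finding the circuit of a query. The definition includes the materialization of [1], division-free junction-tree propagation with shortcuts, conditioning, and arithmetic circuits compiled from the network structure.

**The graph of a query.** We encode each variable $v$ by $\lceil\log d_v\rceil\le\frac32\log d_v$ bits. There are at most $n$ bits in total.

A query $q$ has one *restricted factor* for each $v\in\mathrm{An}(q)$, identified by the pair $(v,\,y_{E\cap\mathrm{fam}(v)})$. Its scope is the set of bits of $\mathrm{fam}(v)\setminus E$. Its value is the corresponding parameter, or zero if some bit string encodes no value.

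The graph $H_q$ has the bits of $\mathrm{An}(q)\setminus E$ as vertices, and two bits are adjacent if they share a scope. The answer to $q$ is the sum, over all these bits, of the product of the restricted factors.

For a vertex set $C$, let $N(C)$ be the set of its neighbors outside $C$, and let $N[C]=C\cup N(C)$. The *order* of $C$ is $\mathrm{ord}(C)=|N(C)|$. Two sets $C,C'$ are *apart* if $C\cap N[C']=\emptyset$.

**Definition 2 (View).** For $C\subseteq V(H_q)$, let $\Phi_q(C)$ be the set of restricted factors of $q$ whose scope meets $C$. The pair $\langle C\rangle_q=(C,\Phi_q(C))$ is a *view*. It is *valid* for a query $q'$ if $C\subseteq V(H_{q'})$ and $\Phi_{q'}(C)=\Phi_q(C)$. Its *table* is obtained by multiplying the factors in $\Phi_q(C)$ and summing out $C$.

The table is a factor of variable elimination with $2^{\mathrm{ord}(C)}$ entries. We often identify a view with its vertex set. A view determines the view and the neighborhood of each of its subsets, so these are the same in all queries for which it is valid.

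**Highly connected regions.** Fix an integer $k\ge1$.

**Definition 3 (Anchor).** Let $Z$ be a set of $6k+1$ vertices of a graph $H$. A set *holds* $Z$ if it contains at least $4k+1$ vertices of $Z$. We call $Z$ an *anchor* if, for every $Y$ with $|Y|\le2k$, some component of $H-Y$ holds $Z$.

Any two sets that hold $Z$ intersect. The component is therefore unique, and we denote it by $\beta_Z(Y)$.

**Definition 4 (Cover).** A family of views of order at most $k$ is a *$k$-cover* of a set $\mathcal Q$ of queries if, for each $q\in\mathcal Q$, every anchor of $H_q$ is held by a view of the family that is valid for $q$.

**Problem definition.** We consider an online and an offline problem.

**Problem 1.** Given $\mathcal N$ and $T$, answer a sequence of queries online, with space and query cost comparable to those of any scheme that answers them all at cost $T$.

**Problem 2.** Given $\mathcal N$, $S$, $T$, and samples from a distribution over queries, choose views to materialize so as to serve nearly as much of the distribution as any scheme of size $S$ and cost $T$.

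We address Problem 1 in Section IV and Problem 2 in Section V.

## IV. Algorithms

We proceed in three steps. We show that every scheme yields a small cover, that a cover suffices for planning, and that a sufficient family of views can be learned online. We begin with two standard facts. The first is the algorithm of [13] (see also [18, Section 7.6]).

**Lemma 1.** *For a graph $H$ on at most $n$ vertices, one can find in time $2^{O(k)}n^{O(1)}$ either an anchor or a tree decomposition of width at most $8k$.*

*Proof.* Suppose that a set $Z$ of size $6k+1$ is not an anchor, as witnessed by $Y$. The components of $H-Y$ can be split into two groups, each with at most $4k$ vertices of $Z$. Hence we can find a witness, or conclude that $Z$ is an anchor, by trying all partitions of $Z$ among the two groups and $Y$ and computing a minimum vertex cut for each.

We recursively decompose $H[N[R]]$ for connected sets $R$ of order at most $6k$, keeping $N(R)$ in the root bag. We start with the components of $H$. If $|N[R]|\le6k$, we use one bag. Otherwise we extend $N(R)$ to a set $Z\subseteq N[R]$ of size $6k+1$, and stop if $Z$ is an anchor. If it is not, we take a witness $Y$, create the bag $Z\cup(Y\cap R)$, and recurse on the components of $H[R\setminus(Z\cup Y)]$. Each lies in a component $K$ of $H-Y$. Its neighborhood is contained in $(Z\cap K)\cup Y$, which has size at most $6k$. ∎

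**Lemma 2.** *For vertex sets $B,C$ of a graph,*

$$\mathrm{ord}(B\cap C)+\mathrm{ord}(B\cup C)\le\mathrm{ord}(B)+\mathrm{ord}(C),\tag{1}$$

$$\mathrm{ord}(B\setminus N[C])+\mathrm{ord}(C\setminus N[B])\le\mathrm{ord}(B)+\mathrm{ord}(C).\tag{2}$$

*Suppose that both sets have order at most $k$ and that $B$ holds an anchor $Z$. If $C$ holds $Z$, then so does $B\cap C$. Otherwise $B\setminus N[C]$ holds $Z$.*

*Proof.* Inequality (1) follows from the submodularity of $C\mapsto|N[C]|$. For (2), a neighbor of $B\setminus N[C]$ lies in $N(B)\setminus C$ or in $B\cap N(C)$, and symmetrically for $C\setminus N[B]$. The sizes of these four sets add up to the right-hand side.

The set $\beta_Z(N(B)\cup N(C))$ is connected and avoids both neighborhoods. It meets $B$, so it lies in $B$. It lies in $C$ if $C$ holds $Z$, and it avoids $N[C]$ otherwise. ∎

### A. From schemes to covers

Consider a circuit for $P_{q,A}$ in which every gate has a path to the output.

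**Lemma 3.** *For each gate $g$ there is a set $F_g\subseteq A$ such that every monomial of $g$ has the form $\prod_{v\in F_g}\theta_v(x_{\mathrm{fam}(v)})$, for an assignment $x$ to $W_g=\mathrm{fam}(F_g)$ that is consistent with $y$. Let $J_g\subseteq W_g$ be the set of variables on which all these assignments coincide. Then*

$$W_g\cap\big(E\cup\mathrm{fam}(A\setminus F_g)\big)\subseteq J_g.\tag{3}$$

*Proof.* Follow a path from $g$ to the output, and at each product gate choose a monomial of the other input. Let $\mu$ be the product of the chosen monomials. Nothing cancels, so $\mu\mu'$ is a monomial of $P_{q,A}$ for every monomial $\mu'$ of $g$. Thus $\mu'$ has exactly one parameter from each table of $A$ that is absent from $\mu$. These parameters are consistent with each other, with $y$, and with the fixed monomial $\mu$. ∎

Let $a_g$ be the common assignment to $J_g$. An assignment *agrees* with $g$ if it extends $a_g$. The objects $F_g,W_g,J_g,a_g$ depend only on the polynomial computed by $g$. For a stored value, they are therefore the same in every circuit that uses it.

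**Theorem 1.** *Let $k=\lceil3\log(2T)\rceil$. For every sum-product scheme of size $S$, the set of queries that it answers at cost $T$ has a $k$-cover with at most $4S^2T^2$ views.*

*Proof.* Fix such a query $q=(E,y)$, its circuit for $P_{q,A}$, and an anchor $Z$ of $H_q$.

*Two opposite assignments.* Call a gate *narrow* if $d(J_g\setminus E)\le2T$. Let $x$ be a uniformly random extension of $y$ to $A$. Obtain $x'$ from $x$ by cyclically shifting the value of every variable in $A\setminus E$. Then $x'$ is uniform as well.

Each of $x,x'$ agrees with a given non-narrow gate with probability less than $1/(2T)$. By the union bound, we can fix $x$ so that every gate that agrees with $x$ or with $x'$ is narrow.

*Finding a stored value.* For a gate $g$, let $B_g$ be the set of vertices of $H_q$ that are bits of $W_g$, and let $I_g\subseteq B_g$ consist of the bits of $W_g\setminus J_g$. By (3), every family of $A$ that meets $W_g\setminus J_g$ belongs to a variable of $F_g$. Hence $N(I_g)\subseteq B_g\setminus I_g$.

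If $g$ is narrow, then $|B_g\setminus I_g|\le k/2$, and $\beta_Z(B_g\setminus I_g)$ either lies in $I_g$ or avoids $B_g$. So for narrow gates,

$$|Z\cap B_g|>2k\quad\Longrightarrow\quad I_g\text{ holds }Z.\tag{4}$$

We walk down from the output and maintain two conditions on the current gate $g$:

- $g$ contains the monomial $\prod_{v\in F_g}\theta_v(x_{\mathrm{fam}(v)})$;
- $|Z\cap B_g|>2k$.

Both hold at the output. The first implies that $g$ agrees with $x$ and is narrow, so (4) gives $|Z\cap B_g|\ge4k+1$.

At a sum gate, we move to an input that contains the monomial. This does not change $B_g$. At a product gate, each of the inputs $g_1,g_2$ contains its part of the monomial, and $B_g=B_{g_1}\cup B_{g_2}$. One of these two sets has more than $2k$ vertices of $Z$, and we move to that input.

Parameters and constants have $I_g=\emptyset$. The walk therefore ends at a stored value $s$ that agrees with $x$, and $I_s$ holds $Z$. In the same way, $x'$ gives a stored value $s'$. The set $C=I_s\cap I_{s'}$ has order at most $k$ and holds $Z$, by Lemma 2. We put $\langle C\rangle_q$ in the cover.

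*Counting the views.* It remains to show that one pair $(s,s')$ produces at most $4T^2$ views, over all $q$ and $Z$. The pair determines

$$W=W_s\cap W_{s'}\qquad\text{and}\qquad U=W\setminus(J_s\cup J_{s'}).$$

The assignments $x$ and $x'$ coincide exactly on $E$. Together with (3), this gives

$$E\cap W=\{v\in J_s\cap J_{s'}:\ a_s(v)=a_{s'}(v)\}.$$

So the pair also determines $E\cap W$, the evidence on it, and the set $K=W\setminus(U\cup E)$. Both gates are narrow, so $|K|\le2\log(2T)$. Hence there are at most $4T^2$ possibilities for $K\cap\mathrm{An}(q)$. We claim that this last set determines the view.

By (3), if $v\in A$ and $\mathrm{fam}(v)$ meets $U$, then $v\in F_s\cap F_{s'}$ and so $\mathrm{fam}(v)\subseteq W$. In particular, on any directed path from $U$ to $E$, the first variable outside $U$ lies in $W$. It follows that $u\in U$ belongs to $\mathrm{An}(q)$ exactly when some directed path leads from $u$, through $U$, to $(E\cap W)\cup(K\cap\mathrm{An}(q))$. Thus $W\cap\mathrm{An}(q)$ is determined.

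Now $C$ is the set of bits of $U\cap\mathrm{An}(q)$. The factors in $\Phi_q(C)$ are those of the variables $v\in W\cap\mathrm{An}(q)$ whose family meets $U$. These families lie in $W$, where the evidence is determined. This proves the claim. ∎

### B. Planning with overlapping views

A cover treats each anchor separately, whereas a plan needs views that are pairwise apart. Storing all the differences of overlapping views could take exponential space. We shrink each view in a canonical way instead.

**Cores.** Compare vertex sets first by order, then by size, and then by a fixed total order on sets of bits. Write $\prec$ for the resulting total order.

**Definition 5 (Tight set, core).** A set of order at most $k$ is *tight* for an anchor $Z$ if it holds $Z$ and every proper subset that holds $Z$ has larger order. If $D$ has order at most $k$ and holds $Z$, then $\mathrm{core}_Z(D)$ is the $\prec$-least subset of $D$ that holds $Z$. The *cores of a view* $D$ are the sets $\mathrm{core}_Z(D)$, over all queries $q$ for which $D$ is valid and all anchors $Z$ of $H_q$ that it holds.

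The set $\mathrm{core}_Z(D)$ is tight for $Z$. A tight set $C$ is connected, because $\beta_Z(N(C))$ is a subset of $C$ that holds $Z$ and has no larger order.

A core can be computed in time $2^{O(k)}n^{O(1)}$. For each $Z'\subseteq Z\cap D$ of size $4k+1$, we minimize the submodular function $(n+1)\,\mathrm{ord}(C)+|C|$ subject to $Z'\subseteq C\subseteq D$. The minimizer is unique, since the minimizers have equal size and are closed under intersection. We keep the $\prec$-least result.

**Lemma 4 (Uncrossing).** *Let $C_1,C_2$ be tight for $Z_1,Z_2$, respectively. Assume that they lie in the same graph, or that they are cores of the same view. If $C_1$ does not hold $Z_2$ and $C_2$ does not hold $Z_1$, then they are apart.*

*Proof.* By Lemma 2, $C_1\setminus N[C_2]$ holds $Z_1$ and $C_2\setminus N[C_1]$ holds $Z_2$. By tightness, their orders are at least $\mathrm{ord}(C_1)$ and $\mathrm{ord}(C_2)$. By (2), both bounds are equalities, so $C_1\setminus N[C_2]=C_1$.

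For cores of one view, the two anchors may belong to different queries. The argument is unchanged, because subsets of the view have the same neighborhoods in both graphs. ∎

**Lemma 5 (Few cores).** *A view of order at most $k$ has at most $2n$ cores.*

*Proof.* Let $C_i=\mathrm{core}_{Z_i}(D)$ for $i=1,2$. If neither holds the anchor of the other, they are disjoint by Lemma 4.

Otherwise, say that $C_1$ holds $Z_2$. Then $C_1\cap C_2$ holds $Z_2$, by Lemma 2. The set $C_1\cup C_2\subseteq D$ holds $Z_1$, so its order is at least $\mathrm{ord}(C_1)$. By (1), $\mathrm{ord}(C_1\cap C_2)\le\mathrm{ord}(C_2)$, and tightness gives $C_2\subseteq C_1$.

The cores thus form a laminar family of nonempty subsets of $D$, which has fewer than $2|D|$ members. ∎

**Eliminating tight sets.** Let $\mathcal R$ be a family of sets that are pairwise apart. We write $H/\mathcal R$ for the graph obtained from $H$ by deleting each $C\in\mathcal R$ and making $N(C)$ a clique. The next lemma shows that, for tight sets, these cliques create no new anchors.

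**Lemma 6.** *Let $\mathcal R$ consist of tight sets of $H$ that are pairwise apart. Then every anchor of $H/\mathcal R$ is an anchor of $H$.*

*Proof.* Let $Y\subseteq V(H)$ with $|Y|\le2k$. For each $C\in\mathcal R$ we define a set $Y_C\subseteq N(C)$ with $|Y_C|\le|Y\cap C|$.

If $|Y\cap C|\ge\mathrm{ord}(C)$, let $Y_C=N(C)$. Otherwise, let $Z$ be an anchor for which $C$ is tight, and put

$$B_C=\beta_Z\big(N(C)\cup(Y\cap C)\big)\subseteq C\setminus Y,\qquad Y_C=N(C)\setminus N(B_C).$$

Tightness gives $\mathrm{ord}(C)\le\mathrm{ord}(B_C)\le\mathrm{ord}(C)-|Y_C|+|Y\cap C|$, which is the required bound.

Obtain $Y'$ from $Y$ by replacing each $Y\cap C$ with $Y_C$. Then $|Y'|\le2k$. An edge of $(H/\mathcal R)-Y'$ is either an edge of $H-Y$, or it joins two neighbors of some $B_C$. In the second case, its ends are connected through $B_C$ in $H-Y$. So every component of $(H/\mathcal R)-Y'$ is contained in a component of $H-Y$, and the lemma follows. ∎

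**The planner.** Algorithm 1 receives a *library* $\mathcal L$ of views of order at most $k$. It reads only their descriptions.

> **Algorithm 1: Plan$(q,\mathcal L)$**
>
> Set $\mathcal Z\leftarrow\emptyset$ and repeat:
>
> 1. Set $\mathcal R\leftarrow\emptyset$. Scan $Z\in\mathcal Z$ in $\prec$-decreasing order of $C_Z$, and add $C_Z$ to $\mathcal R$ if no member of $\mathcal R$ holds $Z$.
> 2. Apply Lemma 1 to $H_q/\mathcal R$. If it finds a tree decomposition, return it together with $\mathcal R$ as a **plan**.
> 3. Let $Z$ be the anchor found. If no view of $\mathcal L$ is valid for $q$ and holds $Z$, return the **miss** $(q,Z)$.
> 4. Let $C_Z$ be the $\prec$-least of the sets $\mathrm{core}_Z(D)$ over all such views $D$. Add $Z$ to $\mathcal Z$.

**Lemma 7.** *Algorithm 1 runs in time $\mathrm{poly}(n,2^k,|\mathcal L|)$. If it returns a miss $(q,Z)$, then $Z$ is an anchor of $H_q$. If it returns a plan, then $\mathcal R$ consists of cores of library views, and $q$ can be answered from their tables with $O(n2^{8k})$ additions and multiplications.*

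*Proof.* Assume inductively that $\mathcal Z$ consists of anchors of $H_q$. Each $C_{Z'}$ is a subset of a valid library view. By the choice in step 4,

$$C_{Z'}\text{ holds }Z\quad\Longrightarrow\quad C_Z\preceq C_{Z'}.\tag{5}$$

Suppose that step 1 adds $C_Z$ and later adds $C_{Z'}$. Then $C_Z$ does not hold $Z'$, so the two sets differ and $C_{Z'}\prec C_Z$. By (5), $C_{Z'}$ does not hold $Z$. By Lemma 4, the sets are apart. Lemma 6 now shows that the anchor in step 3 is an anchor of $H_q$, which completes the induction.

Next, we claim that step 4 never produces the same set twice. Suppose that the new anchor $Z$ has $C_Z=C_{Z'}$ for an earlier $Z'$. Some $C_{Z''}\in\mathcal R$ holds $Z'$. This set is disjoint from $Z$, so it does not hold $Z$ and it differs from $C_Z$. By (5), $C_Z=C_{Z'}\prec C_{Z''}$. By (5) again, $C_Z$ does not hold $Z''$. Lemma 4 then says that $C_Z$ and $C_{Z''}$ are disjoint. This is impossible, as both hold $Z'$.

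By Lemma 5, there are at most $2n|\mathcal L|+1$ rounds, and the running time follows.

Finally, the members of $\mathcal R$ are apart, so each restricted factor meets at most one of them. We can therefore replace each set $\Phi_q(C)$, for $C\in\mathcal R$, by the table of $\langle C\rangle_q$. This leaves at most $2n$ factors, whose scopes are cliques of $H_q/\mathcal R$. Variable elimination along the decomposition takes $O(n2^{8k})$ operations. ∎

### C. Learning the library

After a miss, we could add all connected views of order at most $k$ of the query. There can be $n^{\Theta(k)}$ of them, which is superpolynomial when $k$ is logarithmic. We obtain a short list by comparing the query with earlier misses.

**Important separators.** Let $o$ be a vertex of a graph $G$, and let $Z'$ be a set of other vertices. A *separator* is a set $Y$, disjoint from $Z'\cup\{o\}$, such that the component $R(Y)$ of $o$ in $G-Y$ avoids $Z'$. It is *important* if it is inclusion-minimal and no separator $Y'$ satisfies both $|Y'|\le|Y|$ and $R(Y')\supsetneq R(Y)$. There are at most $4^k$ important separators of size at most $k$, and they can be listed in time $4^k|V(G)|^{O(1)}$ [17], [18, Chapter 8].

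For queries $p$ and $q$, let $\Delta$ be the set of vertices $u$ of $H_p$ such that $\langle\{u\}\rangle_p$ is not valid for $q$. A view $\langle B\rangle_p$ is valid for $q$ exactly when $B\cap\Delta=\emptyset$. Let $G_{p,q}$ be the graph $H_p$ with a new vertex $o$ adjacent to all of $\Delta$.

**Lemma 8.** *Let $C$ be tight for an anchor $Z$ of $H_p$, and suppose that $\langle C\rangle_p$ is valid for $q$. Then some $Y\subseteq N(C)$ is an important separator between $o$ and $Z\cap C$ in $G_{p,q}$. Moreover, $\beta_Z(Y)$ contains $C$, and $\langle\beta_Z(Y)\rangle_p$ is valid for $q$.*

*Proof.* We take neighborhoods in $G=G_{p,q}$. For subsets of $C$ they are the same as in $H_p$, because $C\cap\Delta=\emptyset$.

Let $R$ be the component of $o$ in $G-N(C)$, and let $Y=N(R)\subseteq N(C)$. Then $R(Y)=R$, and $R$ avoids $N[C]$. So $Y$ is a separator. It is minimal, since $C$ is connected and every vertex of $Y$ has a neighbor in $R$ and a neighbor in $C$.

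Let $Y'$ be a separator with $|Y'|\le|Y|$ and $R'=R(Y')\supseteq R$. The set $R'\setminus N[C]$ contains $R$ and avoids $Y$, so its order is at least $|Y|$. Also, $\mathrm{ord}(R')\le|Y|$. Inequality (2) gives

$$\mathrm{ord}(C\setminus N[R'])\le\mathrm{ord}(C).$$

The set $C\setminus N[R']$ contains $Z\cap C$, so it holds $Z$. By tightness, it equals $C$. Hence $R'$ avoids $N[C]$, and in particular it avoids $Y$. It follows that $R'=R$, so $Y$ is important.

The set $C$ is connected in $H_p-Y$ and holds $Z$, so $C\subseteq\beta_Z(Y)$. If $\beta_Z(Y)$ met $\Delta$, it would be contained in $R$, which avoids $C$. Therefore its view is valid for $q$. ∎

> **Algorithm 2: Online materialization with parameter $k$**
>
> Start with $\mathcal L=\emptyset$. For each query $q$, run Plan$(q,\mathcal L)$.
>
> 1. If it returns a plan, compute and store those of its tables that are not yet stored, and execute the plan.
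> 2. If it returns a miss, record the miss and answer $q$ by ordinary exact inference. Then consider every earlier miss $(p,Z)$, every $Z'\subseteq Z$ with $|Z'|\ge4k+1$, and every important separator $Y$ of size at most $k$ between $o$ and $Z'$ in $G_{p,q}$. Add each view $\langle\beta_Z(Y)\rangle_p$ to $\mathcal L$.

Every added view has order at most $k$. Each pair of misses contributes at most $2^{6k+1}4^k$ views. So after $m$ misses,

$$|\mathcal L|\le m^2\,2^{8k}.\tag{6}$$

**Lemma 9 (Few misses).** *Let $\mathcal F$ be a $k$-cover of $\mathcal Q$. On any sequence of queries, whether or not they all belong to $\mathcal Q$, Algorithm 2 has at most $2n(2^k+1)|\mathcal F|$ misses on queries in $\mathcal Q$.*

*Proof.* For each miss $(q,Z_q)$ with $q\in\mathcal Q$, choose a view $D\in\mathcal F$ that is valid for $q$ and holds $Z_q$. Call the view $\langle\mathrm{core}_{Z_q}(D)\rangle_q$ the *type* of the miss. By Lemma 5, there are at most $2n|\mathcal F|$ types.

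Fix a type $C$, and let $(p,Z)$ be the first miss of this type. For each later miss $(q,Z_q)$ of this type, Lemma 8 gives a set $Y_q\subseteq N(C)$, and the algorithm adds $\langle\beta_Z(Y_q)\rangle_p$ to the library.

Suppose that $Y_{q'}=Y_q$ for a still later miss $(q',Z_{q'})$ of the same type. Then this view is in the library when $q'$ arrives. By Lemma 8, it is valid for $q'$. It contains $C$, so it holds $Z_{q'}$. This contradicts step 3 of Algorithm 1.

The sets $Y_q$ are therefore distinct subsets of $N(C)$, and there are at most $2^k+1$ misses of each type. ∎

We call a query *exceptional* if it causes a miss or the computation of a new table. We can now state the main result.

**Theorem 2.** *Run Algorithm 2 with $k=\lceil3\log(2T)\rceil$ on any network and any sequence of queries. Suppose that some sum-product scheme of size $S$ answers each of these queries at cost $T$. Then all answers are exact, and the following hold however long the sequence is.*

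1. *The number of stored table entries and the number of exceptional queries are both $O(n^3S^4T^{37})$.*
2. *Every other query is answered with $O(nT^{24})$ additions and multiplications.*
3. *Apart from the exact inference performed on exceptional queries, each query takes $\mathrm{poly}(n,S,T)$ time, counting arithmetic operations at unit cost.*

*Proof.* We have $2^k\le16T^3$. By Theorem 1 and Lemma 9, the number of misses is at most

$$M=8nS^2T^2(16T^3+1).\tag{7}$$

By (6), $|\mathcal L|=O(n^2S^4T^{34})$. Only cores of library views are materialized. By Lemma 5, there are at most $2n|\mathcal L|$ of them, each with at most $2^k$ entries. There are thus at most $M+2n|\mathcal L|$ exceptional queries. The remaining claims follow from Lemma 7 and the time bound for listing important separators. ∎

**Theorem 3.** *Consider any class of pairs $(\mathcal N,\mathcal Q)$, where $\mathcal Q$ is a set of queries on $\mathcal N$. The following are equivalent, with constants that depend only on the class.*

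1. *Each $\mathcal Q$ is answered by a sum-product scheme of size and cost $n^{O(1)}$.*
2. *Each $\mathcal Q$ has a $k$-cover with $n^{O(1)}$ views, for some $k=O(\log n)$.*
3. *For some $k=O(\log n)$, Algorithm 2 stores $n^{O(1)}$ entries and has $n^{O(1)}$ exceptional queries on every sequence from $\mathcal Q$.*

*Proof.* Statement 1 implies statement 2 by Theorem 1. Statement 2 implies statement 3 by Lemma 9, inequality (6) and Lemma 5.

Given statement 3, run the algorithm on an enumeration of $\mathcal Q$. Take as stored values the nonzero entries of its tables, viewed as polynomials, together with $P_{q,\mathrm{An}(q)}$ for each missed query $q$. By Lemma 7, this scheme satisfies statement 1. ∎

## V. Extensions

### A. Learning from a query log

For Problem 2, we do not assume that any scheme serves the whole workload. Given a distribution $\mathcal P$ over queries, let $\mathrm{opt}(S,T)$ be the largest probability mass that one sum-product scheme of size $S\ge1$ answers at cost $T$.

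**Theorem 4.** *There is an algorithm that, given $\mathcal N,S,T,\varepsilon,\delta$ and independent samples from $\mathcal P$, selects views to materialize. Its sample size, its selection time, and the total size of the selected tables are $\mathrm{poly}(n,S,T,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, queries of total mass at least $\mathrm{opt}(S,T)-\varepsilon$ can be answered from these tables with $O(nT^{24})$ operations, after planning time polynomial in the same quantities.*

*Proof.* Let $\mathcal Q$ be the set of queries answered by an optimal scheme. Take $k$ as in Theorem 2 and $M$ as in (7), and put $m_1=\lceil4M/\varepsilon\rceil$. Choose $j$ uniformly from $\{0,\dots,m_1-1\}$. Run Algorithm 2 on $j$ samples, without computing any tables or answers, and then freeze the library.

By Lemma 9, a run of length $m_1$ has at most $M$ misses in $\mathcal Q$. Averaging over $j$, a fresh query is a miss in $\mathcal Q$ with probability at most $\varepsilon/4$.

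The frozen library has at most $c=2nm_1^22^{8k}$ cores. Draw $m_2=\lceil4c/\varepsilon\rceil$ more queries, and select all cores that occur in their plans. If a core occurs in the plan of a random query with probability $\pi$, then it is unselected and needed by a fresh query with probability $\pi(1-\pi)^{m_2}\le1/m_2$. The sum over all cores is at most $\varepsilon/4$.

The expected mass of unserved queries in $\mathcal Q$ is thus at most $\varepsilon/2$. By Markov's inequality, this mass exceeds $\varepsilon$ with probability at most $1/2$. We build $\lceil\log(1/\delta)\rceil$ independent copies and try all of them for each query. ∎

### B. Accounting for precomputation time

Computing a table is itself an inference problem and may take exponential time. The same is true of the stored values in Definition 1. When the competing scheme can be precomputed quickly, so can ours.

In the setting of Theorem 2, suppose that the stored values are computed from the parameters by a sum-product circuit with $T_0$ gates. Then the empty scheme answers every query of the sequence at cost $T+T_0$. By Theorem 1 with $S=0$, no graph $H_q$ has an anchor for the parameter $k'=\lceil3\log(2T+2T_0)\rceil$. Applying Lemma 1 with increasing parameters therefore finds a decomposition of $H_q$ of width at most $8k'$. Along this decomposition, the answer to $q$ and each table in its plan take time $\mathrm{poly}(n,T,T_0)$.

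### C. Marginal queries

The experiments of [1] use queries that ask for a whole table $\Pr(Q)$, with no evidence. For such queries, tables lose nothing against general schemes if we ask only for existence.

A *stored table* is a product of network tables with some variables summed out. A *join plan* is a binary tree of joins whose leaves are network tables or stored tables. After each node, it sums out the variables that are no longer needed. Its cost is the total number of rows in its leaves and joins.

**Theorem 5.** *Consider a sum-product scheme of size $S$. Suppose that, for each $Q$ in a workload, it has one circuit with $T_Q$ gates that computes $P_{(Q,y),A}$ for all $y$, where $A\supseteq Q$ is ancestral. Then there is a random set of stored tables, with at most $S$ rows in expectation, under which each $Q$ has a join plan of expected cost at most $T_Q$.*

*Proof.* Discard unused gates and stored values. Draw one uniform assignment $x$ to all variables. A gate $g$ agrees with $x$ with probability $1/d(J_g)$.

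For each stored value $s$ that agrees with $x$, store the table $\sum_{W_s\setminus J_s}\prod_{v\in F_s}\theta_v$. It has $d(J_s)$ rows, so the expected total is at most $S$.

For a query $Q$, trace the monomial of $x$ down from the output for $y=x_Q$. Follow an input containing the monomial at each sum gate, and both inputs at each product gate. Ignore gates with $F_g=\emptyset$. No gate is met twice, and the sets $F_g$ at the leaves partition $A$.

Replace each parameter leaf by its network table, each stored leaf by its stored table, and each branching by a join. By (3), the variables summed out in a stored table occur neither in $Q$ nor in another leaf. So the plan is correct.

At a product gate $g$ with inputs $g_1,g_2$, the variables still needed from $g_i$ lie in $J_{g_i}$, by (3), and $J_{g_i}\subseteq J_g$. Thus the leaf or join that replaces a gate $g$ has at most $d(J_g)$ rows. It is present only if $g$ agrees with $x$. Each gate therefore contributes at most one row in expectation. ∎

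For any distribution over marginal queries, averaging gives a single set of tables with at most twice the space and twice the mean cost of the scheme.

## VI. Examples

We illustrate both directions of Theorem 3 on one network. It has $m$ binary roots $h_1,\dots,h_m$. Each pair of roots has a common binary child, and each root has $m$ further binary children, its *sensors*. Thus $n=O(m^2)$. All queries observe all children, so every $H_q$ is the complete graph on the roots, and every junction tree has a table with at least $2^m$ entries.

**A workload that defeats every fixed order.** Choose $i$ uniformly, give the sensors of $h_i$ uniform values, and set all other children to 1. The view that sums out all roots except $h_i$ is valid for every query with index $i$. These $m$ views form a scheme with $S=2m$ and $T=O(m)$. By Theorem 2, Algorithm 2 serves all but polynomially many queries of any such sequence in polynomial time and space.

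Now fix one elimination order for all queries. For at least half of the indices $i$, the node of $h_i$ joins a table over at least $m/2$ roots. A query can skip this node only by using a factor materialized at it or above it. Even if such factors may contain evidence, each of their entries serves only one of the $2^m$ sensor readings of $h_i$. A fixed order therefore needs either $2^{\Omega(m)}$ space, or $2^{\Omega(m)}$ time on a constant share of the workload.

**A workload with almost nothing to share.** Let $k=\lceil3\log(2T)\rceil$ and $m\ge6k+1$. Suppose that any two queries in $\mathcal Q$ differ on the sensors of more than $k$ roots. Any $6k+1$ roots form an anchor, and a nonempty view of order at most $k$ contains all but at most $k$ roots. Such a view is valid for at most one query of $\mathcal Q$. By Theorem 1, every sum-product scheme that answers $\mathcal Q$ at cost $T$ has size $S\ge\sqrt{|\mathcal Q|}/(2T)$.

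## VII. Conclusions

Among sum-product schemes, variable-elimination factors are a universal form of materialization up to a polynomial, provided that the elimination order may depend on the query and the factors may contain evidence. A sufficient set of factors can be learned from the queries alone. Small covers describe exactly the workloads for which polynomial space and cost are possible in this model.

Three questions remain open. The first is how far the exponents can be reduced, since Theorem 5 shows that for marginal queries the restriction to tables costs at most a factor of two. The second is whether planning time can be made independent of $S$. The third is what changes when the competing scheme may subtract, divide, or exploit relations among the parameters.
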